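\documentclass[a4paper,10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\av}{\mathsf{E}}
\newcommand{\emp}{\widehat{\mathsf{E}}}

\title{Learning low-influence unitaries with few quantum statistical queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
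\maketitle

\begin{abstract}
We study how many quantum statistical queries to the Choi state are needed to learn a unitary of low total influence. For quantum Boolean functions, Angrisani obtained a bound that is doubly exponential in the influence. We show that every $n$-qubit unitary with total $L^1$-influence at most $I$ and total $L^2$-influence at most $J$ can be learned to error $\eps$ with $(I/\eps)^{O(J/\eps^2)}\log n$ queries. The exponent is optimal up to a constant factor when $I\ge (J/\eps)^2$. At constant error, $2^{O(I\log I)}\log n$ queries always suffice. This is out of reach of the Goldreich--Levin method, because some of these unitaries can only be approximated with $2^{\Omega(I^2)}$ Pauli terms. Our proof replaces Pauli sparsity with a new bound on the metric entropy of low-influence operators. The same bound gives a learner that uses $2^{O(I\log I)}$ single-copy measurements of the Choi state. These learners are not time-efficient. We complement them with a simple algorithm whose time, query complexity and inverse tolerance all scale as $2^{O(I^2)}$.
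\end{abstract}

\section{Introduction}

An unknown unitary on many qubits can be learned efficiently only if it has some structure. One of the mildest structural assumptions is low \emph{total influence}: the sensitivities of the unitary to its individual qubits have a small sum. Quantum influences were introduced by Montanaro and Osborne~\cite{MO}. They come in an $L^1$ and an $L^2$ version, which agree for classical Boolean functions.

Rouz\'e, Wirth and Zhang~\cite{RWZ} proved that a quantum Boolean function $A$, that is, a Hermitian unitary, is $\eps$-close to a junta on
\[
k_0=2^{270\Inf^2(A)/\eps^2}\,\Inf^1(A)^6/\Inf^2(A)^5
\]
qubits, and they deduced a learning algorithm. Angrisani~\cite[Theorem 4.3]{Ang} showed that \emph{quantum statistical queries} (QSQs)~\cite{AGY}, which return only approximate expectation values on the Choi state, are enough for this task. His learner runs in time $\poly(n,2^{k_0})$ with tolerance $\Omega(4^{-k_0})$. Both algorithms locate the large Pauli coefficients by a Goldreich--Levin search and then estimate them one at a time. Both have a cost that is doubly exponential in the influence. This leaves the following question.

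\begin{center}
\emph{How many quantum statistical queries does it take to learn a unitary of given total influence?}
\end{center}

\paragraph{Our contributions.}
Let $U$ be an $n$-qubit unitary, Hermitian or not, with $\Inf^1(U)\le I$ and $\Inf^2(U)\le J$, where $I,J\ge1$. One may always take $J=I$.
\begin{itemize}
\item $U$ can be learned to error $\eps$ with $(I/\eps)^{O(J/\eps^2)}\log n$ QSQs, or from $(I/\eps)^{O(J/\eps^2)}$ copies of its Choi state (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). This is our main result. It rests on a covering theorem for low-influence operators (Theorem~\ref{thm:cover}).
\item For $J\ge2$, small $\eps$ and $I\ge(J/\eps)^2$, the exponent is optimal up to a constant factor in both models. In terms of $I$ alone, at small constant error, it is optimal up to a factor $\log I$ (Theorem~\ref{thm:lower}).
\item A learner that spends one query on each Pauli term of its hypothesis needs $2^{\Omega(I^2)}$ queries (Proposition~\ref{prop:flat}). Hence no refinement of the analysis in~\cite{Ang,RWZ} can give our bound.
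\end{itemize}
At constant error, with both influences of order $I$, the bounds compare as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
 & Queries & Inverse tolerance & Time\\
\midrule
\cite[Theorem 4.3]{Ang} & $n\,2^{2^{O(I)}}$ & $2^{2^{O(I)}}$ & $\poly(n)\,2^{2^{O(I)}}$\\
Theorem~\ref{thm:main}, part 1 & $2^{O(I^2)}\log n$ & $2^{O(I^2)}$ & $\poly(n)\,2^{O(I^2)}$\\
Theorem~\ref{thm:main}, part 2 & $2^{O(I\log I)}\log n$ & $2^{O(I^2)}$ & exhaustive search\\
\bottomrule
\end{tabular}
\end{center}
The second row is elementary: it combines the junta approximation with a truncation of the degree. It already extends efficient learnability from influence $O(\log\log n)$ to $O(\sqrt{\log n})$. Nearly all of our work goes into the third row.

\paragraph{Related work.}
Kelman, Kindler, Lifshitz, Minzer and Safra~\cite{KKLMS} proved that a classical Boolean function of total influence $I$ is concentrated on $2^{O(I\log I)}$ Fourier coefficients, and is therefore learnable at that cost. We reach the same query bound for unitaries, although the concentration statement fails for them. Random partitions of the coordinates are central to their proof, and we use them too. Slote, Volberg and Zhang~\cite{SVZ} disproved the quantum entropy--influence conjecture, and Proposition~\ref{prop:flat} is a variant of a construction presented there. For unitaries of degree $d$, the noncommutative Bohnenblust--Hille inequality~\cite{VZ} leads to learners with complexity exponential in $d^2$~\cite{ADEP,Ang}. Our bound reduces the number of queries to $(d/\eps)^{O(d)}\log n$ when the $L^1$-influence is polynomial in $d$. The link between low-degree learning and metric entropy was studied by Eskenazis, Ivanisvili and Streck~\cite{EIS}.

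The map of Section~\ref{sec:fold} is a version of the \emph{Pauli folding} of Dong, Jiang, Qin, Yao and Zhou~\cite{DJQYZ}. They introduced it for noisy nonlocal games and showed that it is approximately multiplicative on low-degree operators. We need such an estimate with polynomial dependence on the degree when one factor is bounded, and we prove it directly.

\paragraph{Open questions.}
\begin{enumerate}
\item Can the inverse tolerance or the running time also be reduced to $2^{O(I\log I)}$? We do not prove either. For the running time, the hypothesis could no longer be written out in the Pauli basis.
\item Is the factor $\log I$ in the exponent needed for unitaries when $J=\Theta(I)$?
\end{enumerate}

\section{Preliminaries}

Throughout, $n\ge2$, $I\ge1$ and $0<\eps\le1/2$. Logarithms are natural. The letters $C,c,C_0,C_1$ and all implied constants are positive and absolute. We identify vectors in $\mathbb F_2^k$ with subsets of $[k]$.

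\subsection{Fourier analysis of operators}

\noindent\textbf{Norms.}
We write $\tr$ for the normalized trace, $\langle A,A'\rangle=\tr(A^\dagger A')$ and $\norm A_p=(\tr|A|^p)^{1/p}$. The operator norm is $\norm A$, and $A$ is a \emph{contraction} if $\norm A\le1$. The unnormalized trace and Frobenius norm are $\Tr$ and $\norm\cdot_F$.

\medskip\noindent\textbf{Influences.}
Let $A=\sum_P\widehat A_PP$ be the Pauli expansion of a $k$-qubit operator, and let $|P|$ be the weight of $P$. The truncation $A^{\le r}$ keeps the strings of weight at most $r$, of which there are at most $(4k)^r$. The derivative $\partial_iA$ keeps the strings that act nontrivially on qubit $i$. We set
\[
\Inf^1(A)=\sum_i\norm{\partial_iA}_1,\qquad
\Inf^2(A)=\sum_i\norm{\partial_iA}_2^2,\qquad
\mathcal E(A)=\norm A_2^2+\Inf^2(A).
\]
For a contraction, $\norm{\partial_iA}_2^2=\langle A,\partial_iA\rangle\le\norm{\partial_iA}_1$, and hence $\Inf^2(A)\le\Inf^1(A)$.

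The noise operator is $\mathsf P_tA=\sum_Pe^{-t|P|}\widehat A_PP$. Both $\mathsf P_t$ and the normalized partial traces are averages of Pauli conjugations, so they increase none of these norms or influences. Parseval's identity gives
\begin{equation}\label{eq:tails}
\norm{A-A^{\le r}}_2^2\le\Inf^2(A)/r,\qquad \norm{A-\mathsf P_tA}_2^2\le t\Inf^2(A).
\end{equation}
For an integer $d\ge1$, the class we study is
\[
\mathcal C_k(I,d,\eps)=\{A\text{ on $k$ qubits}:\ \norm A\le1,\ \Inf^1(A)\le I,\ \norm{A-A^{\le d}}_2\le\eps\}.
\]

\noindent\textbf{Matrix-valued functions.}
Let $\Omega=\{\pm1\}^2$. For a matrix-valued function $F$ on $\Omega^k$, norms and inner products include the uniform average over $\Omega^k$. We write $\norm F_\nu$ and $\langle F,F'\rangle_\nu$ for the $2$-norm and inner product with respect to another probability measure $\nu$. The derivative $\partial_iF$ is $F$ minus its average over the $i$-th copy of $\Omega$, and $\Inf^2(F)=\sum_i\norm{\partial_iF}_2^2$.

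\subsection{Quantum statistical queries}

The vector $\ket{v(A)}$ is obtained by applying $A$ to one half of a maximally entangled state, so that $\langle v(A)|v(A')\rangle=\langle A,A'\rangle$. Put $\rho_A=\ketbra{v(A)}{v(A)}$. Given a Hermitian contraction $O$ and a tolerance $\tau$, the oracle $\mathsf{QStat}_U$ returns an arbitrary number within $\tau$ of $\Tr[O\rho_U]$.

A learner outputs the Pauli expansion of an operator $B$ with $\norm B_2=1$. As in~\cite{Ang}, its error is the trace distance between $\rho_U$ and $\rho_B$,
\[
D(U,B)=\sqrt{1-|\langle U,B\rangle|^2}.
\]

\subsection{Useful lemmas}

\begin{lem}[Lipschitz maps]\label{lem:lip}
Let $\theta,K>0$.
\begin{enumerate}
\item If $S=\min(1,|Y^\dagger|/\theta)$, in the sense of functional calculus, then $\norm S_2\le\norm Y_2/\theta$, $\mathcal E(S)\le2\theta^{-2}\mathcal E(Y)$ and $\norm{Y-SY}_2^2\le\theta\norm Y_1$.
\item If $V(\omega)$ is obtained from $F(\omega)$ by lowering all singular values above $K$ to $K$, then $\Inf^2(V)\le\Inf^2(F)$.
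\end{enumerate}
\end{lem}
\begin{proof}
The first and third bounds in part 1 can be read off the singular values. A Lipschitz function on $\mathbb R$ acts on Hermitian matrices with the same Lipschitz constant in Frobenius norm. Applying $s\mapsto\min(1,|s|/\theta)$ to the Hermitian dilation of $Y$ shows that $Y\mapsto S$ is $(\sqrt2/\theta)$-Lipschitz. This map commutes with unitary conjugation, and $\norm{\partial_iS}_2^2=\frac18\sum_\sigma\norm{S-\sigma S\sigma}_2^2$, where $\sigma$ runs over the four Pauli matrices on qubit $i$. The second bound follows.

The map in part 2 is the Euclidean projection onto a convex set, so it is $1$-Lipschitz. Now use $\norm{\partial_iV}_2^2=\frac12\E\norm{V(\omega)-V(\omega')}_2^2$, where $\omega'$ is $\omega$ with coordinate $i$ resampled.
\end{proof}

\begin{lem}[Standard estimates]\label{lem:std}\leavevmode
\begin{enumerate}
\item \emph{Hypercontractivity} (\cite{MO}; see \cite[Lemma 2.2]{RWZ}). We have $\norm{\mathsf P_tA}_2\le\norm A_{1+e^{-2t}}$. Taking $e^{-2t}=1/3$ and using H\"older's inequality gives $\norm{A^{\le d}}_2^2\le3^d\norm A_1\norm A_2$.
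\item \emph{Matrix Hoeffding inequality}~\cite{Tropp}. Take $M$ i.i.d.\ random $m$-qubit operators of norm at most $K$. Their average is farther than $\gamma$ from its mean, in operator norm, with probability at most $2^{m+1}e^{-M\gamma^2/(32K^2)}$.
\item \emph{Random projections}~\cite{Ach}. If $\Sigma$ is a uniformly random sign matrix with $q$ rows and $x$ is a fixed real vector, then $|x|/2\le|\Sigma x|/\sqrt q\le2|x|$ with probability at least $1-2e^{-cq}$.
\item \emph{Classical shadows}~\cite{HKP}. The expectation values of $L$ observables of Frobenius norm at most $1$ can all be estimated within $\alpha$, with probability $9/10$, from $O(\alpha^{-2}\log(2L))$ single-copy measurements.
\end{enumerate}
\end{lem}

\section{Operators with low total influence}

In this section we show that $\mathcal C_k(I,d,\eps)$ has a small net. We first fold the $k$ qubits onto a much smaller register, at the price of introducing classical variables. We then restrict those variables to a small random grid. Each operator in the class is likely to behave well under both steps, and the distance between \emph{any} two well-behaved operators is preserved. A volume argument finishes the proof.

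\subsection{Folding qubits}\label{sec:fold}

For $u,v\in\mathbb F_2^k$ let $W_{u,v}=X^uZ^v$. Up to phases, these are the Pauli strings. Choose $h:[k]\to[m]$ uniformly at random, and let $H\in\mathbb F_2^{m\times k}$ have $i$-th column $e_{h(i)}$. Define a linear map $\Phi$ from $k$-qubit operators to functions on $\Omega^k$ with values in $m$-qubit operators by
\[
\Phi(W_{u,v})(x,z)=x^uz^v\,X^{Hu}Z^{Hv},\qquad x,z\in\{\pm1\}^k,
\]
where $x^u=\prod_{i\in u}x_i$. The characters $x^uz^v$ are orthonormal. Hence, for every $h$, the map $\Phi$ preserves the $2$-norm and commutes with each $\partial_i$.

\begin{lem}[Folding a low-degree product]\label{lem:fold1}
Let $T$ and $S$ have degrees at most $r_1$ and $r_2$, respectively, and put $r=r_1+r_2\ge1$. Assume that $\norm{SR^\dagger}_2\le2\norm R_2$ for all $R$ of degree at most $r_1$. If $m\ge256r^3$, then
\[
\E_h\norm{\Phi(S)\Phi(T)^\dagger-\Phi(ST^\dagger)}_2^2=O(r^3/\sqrt m)\,\norm T_2^2.
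\]
\end{lem}
\begin{proof}
Let $\Gamma=H^\top H+\one$ over $\mathbb F_2$. Thus $\Gamma_{ij}=1$ exactly when $i\ne j$ and $h(i)=h(j)$. The relation $W_{u,v}W_{u',v'}^\dagger=(-1)^{u'\cdot(v+v')}W_{u+u',v+v'}$, used on both registers, gives
\[
\Phi(W_{u,v})\Phi(W_{u',v'})^\dagger=(-1)^{u'\cdot\Gamma(v+v')}\,\Phi(W_{u,v}W_{u',v'}^\dagger).
\]
Put $\alpha_w(R)=Z^wRZ^w$. Let $L_v(R)$ be the orthogonal projection of $SR^\dagger$ onto $\mathrm{span}\{W_{u,v}:u\in\mathbb F_2^k\}$. The last display shows that $\Phi(S)\Phi(T)^\dagger=\Phi(\sum_vL_v(\alpha_{\Gamma v}T))$. Therefore
\begin{equation}\label{eq:rows}
\norm{\Phi(S)\Phi(T)^\dagger-\Phi(ST^\dagger)}_2^2=\sum_{|v|\le r}\norm{L_v(\alpha_{\Gamma v}T-T)}_2^2 .
\end{equation}
By hypothesis, $\sum_v\norm{L_v(R)}_2^2\le4\norm R_2^2$ for each fixed $R$ of degree at most $r_1$. To use this, we must remove the dependence of the argument on $v$.

\smallskip\noindent\emph{Collisions.}
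Fix $v$ with $|v|\le r$. Let $v^*$ be the set of $i\in v$ such that $h(i)=h(j)$ for some other $j\in v$, and put $q=2\sqrt{r/m}\le1/(8r)$. Given $Q\subseteq v$, reveal $h$ first on $v\setminus Q$ and then on the elements of $Q$ one by one. If $Q\subseteq v^*$, every element of $Q$ that takes a new value is matched by a later element of $Q$. So at least $|Q|/2$ elements of $Q$ take a value seen before, and
\[
\Pr[Q\subseteq v^*]\le2^{|Q|}(r/m)^{|Q|/2}=q^{|Q|}.
\]
It follows that
\begin{equation}\label{eq:coll}
\E\big[2^{|v^*|}1_{Q\subseteq v^*}\big]=2^{|Q|}\sum_{Q'\subseteq v\setminus Q}\Pr[Q\cup Q'\subseteq v^*]\le(2q)^{|Q|}(1+q)^r\le2(2q)^{|Q|}.
\end{equation}

\smallskip\noindent\emph{Decoupling.}
For $w\in\mathbb F_2^k$ and $\emptyset\ne Q\subseteq[k]$, define
\[
T_{\emptyset,w}=\alpha_wT-T,\qquad T_{Q,w}=\Big(\prod_{i\in Q}(\alpha_{e_i}-\mathrm{id})\Big)\alpha_wT .
\]
These operators have degree at most $r_1$. Write $\Gamma v=w_0+w$, with $w_0\subseteq v$ and $w\cap v=\emptyset$. Then $w_0\subseteq v^*$ and $\alpha_{\Gamma v}T-T=\sum_{Q\subseteq w_0}T_{Q,w}$. By Cauchy--Schwarz,
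\[
\norm{L_v(\alpha_{\Gamma v}T-T)}_2^2\le2^{|v^*|}\sum_{Q\subseteq v^*}\norm{L_v(T_{Q,w})}_2^2 .
\]
Let $\nu_s$ be the law of $k$ independent Bernoulli$(s/m)$ bits. Given $h|_v$, the vector $w$ has law $\nu_s$ conditioned on $w\cap v=\emptyset$, where $s=|Hv|\le r$. This event has $\nu_s$-probability at least $1-r^2/m\ge1/2$. So the conditional law of $w$ is at most $2\sum_{s=0}^r\nu_s$, a measure that depends on neither $v$ nor $h$. Together with \eqref{eq:coll}, this bounds the expectation of \eqref{eq:rows} by
\[
4\sum_{s=0}^r\E_{w\sim\nu_s}\sum_{Q\subseteq[k]}(2q)^{|Q|}\sum_v\norm{L_v(T_{Q,w})}_2^2
\le16\sum_{s=0}^r\E_{w\sim\nu_s}\sum_{Q\subseteq[k]}(2q)^{|Q|}\norm{T_{Q,w}}_2^2 .
\]
We evaluate the right-hand side by Parseval's identity. Consider a term $W_{u,v'}$ of $T$. In the summand $Q=\emptyset$, its squared coefficient is multiplied by $4\Pr[u\cdot w=1]\le4r^2/m$. In the remaining summands it is multiplied by $(1+8q)^{|u|}-1\le16qr$ in total. The bound is thus $16(r+1)(4r^2/m+16qr)\norm T_2^2$, which proves the lemma.
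\end{proof}

\begin{lem}[Folding a product of contractions]\label{lem:fold2}
Let $0<\delta\le1/2$ and $m\ge(\log(4k)/\delta)^C$, with $C$ large enough. For all contractions $S,T$ there are operators $S',T'$ with $\norm{S'}_2\le\norm S_2$, $\norm{T'}_2\le\norm T_2$ and
\[
\norm{S-S'}_2^2+\norm{T-T'}_2^2+\E_h\norm{\Phi(S')\Phi(T')^\dagger-\Phi(ST^\dagger)}_2^2=O(\delta)\,\big(\mathcal E(S)+\mathcal E(T)\big).
\]
\end{lem}
\begin{proof}
Take $r_1=\lceil1/\delta\rceil$ and $r_2=\lceil\delta^{-1}(r_1\log(4k)+\log(1/\delta))\rceil$. Set $T'=T^{\le r_1}$, $S_1=\mathsf P_\delta S$ and $S'=S_1^{\le r_2}$. If $R$ has degree at most $r_1$, then $\norm R\le(4k)^{r_1/2}\norm R_2$, and so
\begin{equation}\label{eq:trunc}
\norm{(S_1-S')R^\dagger}_2\le e^{-\delta r_2}\norm S_2\norm R\le\delta\norm S_2\norm R_2 .
\end{equation}
Since $S_1$ is a contraction, the pair $S',T'$ satisfies the hypothesis of Lemma~\ref{lem:fold1}. For our $m$, that lemma gives an error of $O(\delta)\norm T_2^2$. By \eqref{eq:tails} and \eqref{eq:trunc}, the squared $2$-norms of $S-S'$, of $T-T'$, and of
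\[
ST^\dagger-S'T'^\dagger=(S-S_1)T^\dagger+S_1(T-T')^\dagger+(S_1-S')T'^\dagger
\]
are all $O(\delta)(\mathcal E(S)+\mathcal E(T))$. We conclude because $\Phi$ is an isometry.
\end{proof}

For the rest of this section, fix
\[
\Lambda=I\log(4k)/\eps,\qquad t=\eps^2/I,\qquad K=\eps^{-2},\qquad\delta=t^8,
\]
and take $m=\Lambda^{O(1)}$ large enough for Lemma~\ref{lem:fold2}. To each $A\in\mathcal C_k(I,d,\eps)$ we attach two approximations of $\Phi(A)$. The first is $F_A=\Phi(\mathsf P_tA)$. The second, $V_A$, is obtained from $\Phi(A)$ by lowering the singular values above $K$ to $K$ at every point. The function $V_A$ is bounded by construction, while $F_A$ retains the $L^1$-influence bound of $A$ in an approximate form.

\begin{prop}[Properties preserved by folding]\label{prop:fold}
Let $A\in\mathcal C_k(I,d,\eps)$.
\begin{enumerate}
\item We have $\Inf^2(V_A)\le I$ and $\E_h\norm{V_A-\Phi(A)}_2^2=O(\eps^2)$.
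\item We can write $\partial_iF_A=G_i+R_i$, with $\sum_i\norm{G_i}_1\le I/t^2$ and $\E_h\sum_i\norm{R_i}_2^2=O(t\eps^2)$.
\end{enumerate}
\end{prop}
\begin{proof}
The influence bound in part 1 follows from Lemma~\ref{lem:lip}. Lemma~\ref{lem:fold2} with $S=T=A$, together with H\"older's inequality, shows that
\[
\eta:=\norm{\Phi(A)\Phi(A)^\dagger-\Phi(AA^\dagger)}_1
\]
has expectation $O(\sqrt{\delta I})=O(\eps^2)$. Let $\Pi$ be the pointwise spectral projection of $\Phi(A)\Phi(A)^\dagger$ onto $(K^2,\infty)$. Markov's inequality gives $\norm\Pi_2\le1/K$. Hence
\[
\norm{V_A-\Phi(A)}_2^2\le\langle\Pi,\Phi(A)\Phi(A)^\dagger\rangle\le\eta+\norm\Pi_2\norm{AA^\dagger}_2\le\eta+\eps^2 .
\]

For part 2, consider the contractions $Y_i=\frac12\partial_i\mathsf P_tA$. They satisfy
\[
\sum_i\norm{Y_i}_1\le\frac I2,\qquad\sum_i\norm{Y_i}_2^2\le\frac I4,\qquad
\sum_i\mathcal E(Y_i)\le\sum_P|P|^2e^{-2t|P|}|\widehat A_P|^2\le t^{-2}.
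\]
Put $\theta=t^2$. Apply Lemma~\ref{lem:fold2} to $S_i=\min(1,|Y_i^\dagger|/\theta)$ and $T_i=Y_i^\dagger$, and let $G_i=2\Phi(S_i')\Phi(T_i')^\dagger$. Then $\norm{G_i}_1\le2\norm{S_i}_2\norm{T_i}_2\le2\norm{Y_i}_2^2/\theta$, which gives the first bound. The remainder is
\[
R_i=2\Phi(Y_i-S_iY_i)+2\big(\Phi(S_iT_i^\dagger)-\Phi(S_i')\Phi(T_i')^\dagger\big).
\]
By Lemmas~\ref{lem:lip} and~\ref{lem:fold2}, $\E_h\sum_i\norm{R_i}_2^2=O(\theta I+\delta\theta^{-2}t^{-2})=O(t\eps^2)$.
\end{proof}

\subsection{Sampling on a random grid}

Let $b=\lceil t^{-4}\rceil$ and $\gamma=\eps^2/b$, and let $M=\Lambda^{O(1)}$ be an integer chosen below. Assign each coordinate $i\in[k]$ to one of $b$ blocks, independently and uniformly at random. For each block, draw $M$ independent uniform assignments to its coordinates.

For $0\le j\le b$, let $\mu_j$ be the product measure on $\Omega^k$ that is empirical on blocks $1,\dots,j$ and uniform on the others. Thus $\mu_0$ is uniform, and $\mu_b$ lives on a grid indexed by $[M]^b$. Conditionally on $h$ and the blocks, a function $f$ that is independent of the samples in blocks $1,\dots,j$ satisfies
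\begin{equation}\label{eq:unbiased}
\E\int f\,d\mu_j=\E\int f\,d\mu_0 .
\end{equation}

The error in the next lemma is a sum of two terms, each involving only one of the two operators. This is what lets us avoid a union bound over pairs.

\begin{lem}[Inner products on the grid]\label{lem:grid}
There are random variables $\xi(A)\ge0$ with $\E\,\xi(A)=O(\eps^2)$ such that, for every outcome and all $A,A'\in\mathcal C_k(I,d,\eps)$,
\[
\big|\langle F_A,V_{A'}\rangle_{\mu_b}-\langle F_A,V_{A'}\rangle_{\mu_0}\big|\le\xi(A)+\xi(A').
\]
\end{lem}
\begin{proof}
Let $\av_j$ and $\emp_j$ be the uniform and empirical averages over block $j$, and let $y$ denote the coordinates outside this block. Let $\mathcal X_j$ consist of the constant character $\chi_0$ and, for each coordinate in block $j$, the three nontrivial characters of that coordinate. Then $|\mathcal X_j|\le4k$.

\smallskip\noindent\emph{Quantities attached to $F_A$.}
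Set $G_{\chi_0}=\av_jF_A$, and set $G_\chi=\av_j[\chi G_i]$ if $\chi$ is a nontrivial character of coordinate $i$. These are functions of $y$. Define
\[
N_j=F_A-\sum_{\chi\in\mathcal X_j}\chi G_\chi,\qquad g_j(y)=\sum_{\chi\in\mathcal X_j}\norm{G_\chi(y)}_1 .
\]
We have $\av_jN_j=0$, and $\av_j[\chi N_j]=\av_j[\chi R_i]$ for a nontrivial character $\chi$ of coordinate $i$. The rest of $N_j$ consists of the terms of $F_A$ whose support meets block $j$ at least twice. A support of size $s$ does so for at most $s^2/b$ blocks in expectation. By Bessel's inequality and Proposition~\ref{prop:fold},
\begin{equation}\label{eq:N}
\E\sum_j\norm{N_j}_2^2\le\E\sum_i\norm{R_i}_2^2+\frac1b\sum_P|P|^2e^{-2t|P|}|\widehat A_P|^2=O(t\eps^2).
\end{equation}
Moreover,
\begin{equation}\label{eq:g}
\sum_j\int g_j\,d\mu_0\le b+\frac{3I}{t^2}\le4b,\qquad
\E\int g_j^2\,d\mu_0\le4k\,\E\norm{F_A-N_j}_2^2=O(k).
\end{equation}

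\smallskip\noindent\emph{Quantities attached to $V_A$.}
Define
\[
\Delta_j(y)=\max_{\chi\in\mathcal X_j}\big\|(\emp_j-\av_j)[\chi V_A](y)\big\|\le2K .
\]
For fixed $y$, Lemma~\ref{lem:std} gives $\Pr[\Delta_j(y)>\gamma]\le4k\,2^{m+1}e^{-M\gamma^2/(32K^2)}$. So we can choose $M=\Lambda^{O(1)}$ such that
\begin{equation}\label{eq:M}
\E(\Delta_j(y)-\gamma)_+^2\le\gamma^2/k\qquad\text{and}\qquad K/\sqrt M\le\gamma .
\end{equation}

\smallskip\noindent\emph{Replacing one block.}
Write $F=F_A$ and $V'=V_{A'}$, and let $\Delta_j'$ be the quantity attached to $V'$. Since $\av_jN_j=0$, at every $y$ we have
\begin{align*}
(\emp_j-\av_j)\tr(F^\dagger V')={}&\sum_{\chi\in\mathcal X_j}\tr\big(G_\chi^\dagger\,(\emp_j-\av_j)[\chi V']\big)
+\tr\big((\emp_jN_j)^\dagger\,\av_jV'\big)\\
&+(\emp_j-\av_j)\tr\big(N_j^\dagger(V'-\av_jV')\big).
\end{align*}
In absolute value, the first term is at most
\[
g_j\Delta_j'\le\gamma g_j+\frac\gamma kg_j^2+\frac k\gamma(\Delta_j'-\gamma)_+^2,
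\]
and the second is at most $K\norm{\emp_jN_j(y)}_2$. For the third we use $|\tr(N^\dagger R)|\le t^{-1}\norm N_2^2+t\norm R_2^2$.

The measures $\mu_{j-1}$ and $\mu_j$ have the same marginal on $y$. Integrating the left-hand side against this marginal gives $\langle F,V'\rangle_{\mu_j}-\langle F,V'\rangle_{\mu_{j-1}}$. Summing over $j$ proves the claimed inequality with
\begin{align*}
\xi(A)={}&\sum_{j=1}^b\int\Big(\gamma g_j+\frac\gamma kg_j^2+\frac k\gamma(\Delta_j-\gamma)_+^2+K\norm{\emp_jN_j(y)}_2\Big)d\mu_{j-1}\\
&+\sum_{j=1}^b\ \sum_{l\in\{j-1,j\}}\Big(t^{-1}\norm{N_j}_{\mu_l}^2+t\norm{V_A-\av_jV_A}_{\mu_l}^2\Big).
\end{align*}

\smallskip\noindent\emph{The expectation.}
The integrands in the first line depend on no samples other than those of block $j$. The functions in the second line depend on no samples at all. By \eqref{eq:unbiased}, every measure may therefore be replaced by $\mu_0$ when we take expectations.

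The first line then contributes $O(\gamma b)=O(\eps^2)$. This follows from \eqref{eq:g}, \eqref{eq:M} and the identity $\E\norm{\emp_jN_j}_2^2=\E\norm{N_j}_2^2/M$. The second line contributes $O(\eps^2)$, by \eqref{eq:N} and because $\sum_j\norm{V_A-\av_jV_A}_2^2\le\Inf^2(V_A)\le I$.
\end{proof}

\subsection{The covering theorem}

\begin{thm}[Metric entropy of low-influence operators]\label{thm:cover}
There is an absolute constant $C_0$ such that $\mathcal C_k(I,d,\eps)$ contains a $C_0\eps$-net $\mathcal N$, in the $2$-norm, with
\[
\log|\mathcal N|\le\big(I\log(4k)/\eps\big)^{O(d)}.
\]
\end{thm}
\begin{proof}
Put $\Psi_A=\Phi(A^{\le d})$ and
\[
\zeta(A)=\xi(A)+\eps^2\norm{\Psi_A}_{\mu_b}^2+\sum_{l\in\{0,b\}}\big(\norm{F_A-\Psi_A}_{\mu_l}^2+\norm{V_A-\Psi_A}_{\mu_l}^2\big).
\]
By \eqref{eq:tails}, \eqref{eq:unbiased}, Proposition~\ref{prop:fold} and Lemma~\ref{lem:grid}, we have $\E\,\zeta(A)\le C_1\eps^2$. Call $A$ \emph{good} if $\zeta(A)\le2C_1\eps^2$. Each $A$ is good with probability at least $1/2$.

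Let $A$ and $A'$ be good, and put $a_l=\norm{\Psi_A-\Psi_{A'}}_{\mu_l}$ for $l\in\{0,b\}$. By Cauchy--Schwarz,
\[
\langle F_A-F_{A'},V_A-V_{A'}\rangle_{\mu_l}=a_l^2+O(\eps a_l+\eps^2).
\]
Four applications of Lemma~\ref{lem:grid} show that the left-hand sides for $l=0$ and $l=b$ differ by $O(\eps^2)$. Hence $|a_0-a_b|=O(\eps)$. Since $a_0\ge\norm{A-A'}_2-2\eps$, we obtain
\begin{equation}\label{eq:embed}
\norm{\Psi_A-\Psi_{A'}}_{\mu_b}\ge\norm{A-A'}_2-O(\eps).
\end{equation}

Now view $\Psi_A$ as a function on $[M]^b$. It is a combination of terms $x^uz^vX^{Hu}Z^{Hv}$ with $|u\cup v|\le d$. The scalar factor depends on at most $d$ of the $b$ indices, and such functions span a space of dimension at most $(1+bM)^d$. The matrix factor has weight at most $d$. So all the $\Psi_A$ lie in one complex space of dimension at most $N_0=(1+bM)^d(4m)^d=\Lambda^{O(d)}$.

Let $\mathcal N$ be a maximal $C_0\eps$-separated subset of $\mathcal C_k(I,d,\eps)$. It is a $C_0\eps$-net. For some outcome of the random choices, at least half of its elements are good. If $C_0$ is large enough, \eqref{eq:embed} shows that their images $\Psi_A$ are $\eps$-separated. They lie in a ball of radius $\sqrt{2C_1}$, by the definition of $\zeta$. Comparing volumes gives $|\mathcal N|\le2(C/\eps)^{2N_0}$.
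\end{proof}

\section{Learning unitaries with low total influence}

We first reduce to a number of qubits that does not depend on $n$. The argument is that of Friedgut's theorem~\cite{Fri}, in its quantum form~\cite{RWZ}, except that we also keep the degree bound. Set
\[
\kappa=\eps^4/(9^dI^2),
\]
and call qubit $i$ \emph{heavy} if $\norm{\partial_iU}_2^2\ge\kappa$.

\begin{lem}[Restricting to the heavy qubits]\label{lem:junta}
Let $U\in\mathcal C_n(I,d,\eps)$ be unitary.
\begin{enumerate}
\item Let $\mathcal S$ be a set of $k\ge1$ qubits that contains all heavy qubits, and let $A$ be the normalized partial trace of $U$ over the other qubits. Then $A\in\mathcal C_k(I,d,\eps)$ and $\norm{U-A^{\le d}\otimes\one}_2^2\le2\eps^2$.
\item Such a set, with $k\le4I/\kappa$, can be found with $O(I\kappa^{-1}\log n)$ QSQs of tolerance $\kappa/4$.
\end{enumerate}
\end{lem}
\begin{proof}
The partial trace preserves the three conditions that define the class. The terms of $U$ missing from $A^{\le d}$ either have weight above $d$ or involve a qubit outside $\mathcal S$. By Lemma~\ref{lem:std}, their squared norm is at most
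\[
\eps^2+\sum_{i\notin\mathcal S}\norm{(\partial_iU)^{\le d}}_2^2\le\eps^2+3^d\sqrt\kappa\,I=2\eps^2 .
\]
For $Q\subseteq[n]$, let $\Inf_Q(U)$ be the sum of $|\widehat U_P|^2$ over the strings $P$ whose support meets $Q$. As observed in~\cite{Ang}, this is the expectation value of a projector, so one query estimates it. Bisect $[n]$ repeatedly, discarding an interval whenever its estimate is below $\kappa/2$. No heavy qubit is discarded. Each surviving interval $Q$ has $\sum_{i\in Q}\norm{\partial_iU}_2^2\ge\Inf_Q(U)\ge\kappa/4$, so at most $4I/\kappa$ intervals survive at each level. Output the surviving qubits, or any single qubit if none survives.
\end{proof}

\begin{thm}[Learning low-influence unitaries]\label{thm:main}
Let $U\in\mathcal C_n(I,d,\eps)$ be unitary. An operator $B$ with $D(U,B)=O(\eps)$ can be found in each of the following ways.
\begin{enumerate}
\item Deterministically, with $(2^dI/\eps)^{O(d)}\log n$ QSQs of tolerance $(2^dI/\eps)^{-O(d)}$, in time $\poly(n)(2^dI/\eps)^{O(d)}$.
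\item With probability at least $2/3$, with $(I/\eps)^{O(d)}\log n$ QSQs of the same tolerance.
\item With probability at least $2/3$, from $(I/\eps)^{O(d)}$ single-copy measurements of the Choi state.
\end{enumerate}
\end{thm}
\begin{proof}
By \eqref{eq:tails} we may assume that $d\le\lceil I/\eps^2\rceil$. For parts 1 and 2, find $\mathcal S$ by Lemma~\ref{lem:junta}, and let $A$ be the corresponding partial trace. Then $\log(4k)=O(d+\log(I/\eps))$. We extend operators on $\mathcal S$ by the identity.

Let $\mathcal V$ be the span of the vectors $\ket{v(P)}$ with $P$ supported in $\mathcal S$ and $|P|\le d$. Its dimension is $N\le(4k)^d=(2^dI/\eps)^{O(d)}$. The compression of $\rho_U$ to $\mathcal V$ is $\rho:=\rho_{A^{\le d}}$, so $\rho_U$ and $\rho$ agree on observables supported on $\mathcal V$. For operators of $2$-norm at most $1$ we have $\norm{\rho_Y-\rho_{Y'}}_F\le2\norm{Y-Y'}_2$. In particular, $\norm{\rho-\rho_U}_F=O(\eps)$.

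It is enough to find $Y$ with $\norm{\rho_Y-\rho}_F=O(\eps)$. Indeed, let $B=Y/\norm Y_2$, or $B=\one$ if $Y=0$. Then
\[
D(U,B)=\norm{(\one-\rho_B)(\rho_U-\rho_Y)}_F\le\norm{\rho_U-\rho_Y}_F=O(\eps).
\]
Fix a Frobenius-orthonormal basis $O_1,\dots,O_{N^2}$ of the Hermitian operators on $\mathcal V$, each with at most two nonzero entries in the basis $\ket{v(P)}$.

\smallskip\noindent\emph{Part 1.}
Query every $O_l$ with tolerance $\eps/N$. The answers define a Hermitian matrix within Frobenius distance $\eps$ of $\rho$. Its best positive semidefinite approximation of rank at most one has the form $\rho_Y$, and it is within $2\eps$ of $\rho$. It can be computed to the required accuracy in time $\poly(N/\eps)$.

\smallskip\noindent\emph{Part 2.}
Let $\mathcal Y$ be the set of degree-$d$ truncations of the net in Theorem~\ref{thm:cover}. Then $\log|\mathcal Y|\le(I/\eps)^{O(d)}$, and some $Y_0\in\mathcal Y$ satisfies $\norm{\rho_{Y_0}-\rho}_F=O(\eps)$. The learner proceeds as follows.
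\begin{enumerate}
\item[(a)] Draw a uniformly random $q\times N^2$ sign matrix $\Sigma$, where $q=\lceil C\log(2|\mathcal Y|)\rceil$. For Hermitian $R$, define $\mathcal L(R)\in\mathbb R^q$ by $\mathcal L(R)_a=q^{-1/2}\sum_l\Sigma_{al}\Tr[O_lR]$.
\item[(b)] For each $a\in[q]$, query $N^{-1}\sum_l\Sigma_{al}O_l$ with tolerance $\eps/N$. Multiply the answer by $N/\sqrt q$ and call the result $y_a$.
\item[(c)] Choose $Y\in\mathcal Y$ minimizing $|y-\mathcal L(\rho_Y)|$.
\end{enumerate}
The observables in (b) have Frobenius norm $1$, so they are valid queries. Whatever the oracle answers, $|y-\mathcal L(\rho)|\le\eps$. The matrix $\Sigma$ is drawn after $\mathcal S$ is fixed. By Lemma~\ref{lem:std} and a union bound, with probability at least $2/3$ the map $\mathcal L$ preserves the norms of all differences $\rho_{Y'}-\rho$, $Y'\in\mathcal Y$, within a factor $2$. In that case
\[
\tfrac12\norm{\rho_Y-\rho}_F\le|y-\mathcal L(\rho_Y)|+\eps\le|y-\mathcal L(\rho_{Y_0})|+\eps\le2\norm{\rho_{Y_0}-\rho}_F+2\eps=O(\eps).
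\]

\smallskip\noindent\emph{Part 3.}
A Bell measurement of the Choi state returns $P$ with probability $|\widehat U_P|^2$. Let $\mathcal S$ consist of qubit $1$ and the supports of $s=\lceil\kappa^{-1}\log(10I/\kappa)\rceil$ such samples. There are at most $I/\kappa$ heavy qubits, and each is missed with probability at most $e^{-\kappa s}$. Each sample has expected weight at most $I$. So with probability at least $8/10$, the set $\mathcal S$ contains all heavy qubits and has size at most $10Is+1$. We abort if it is larger.

Define $\mathcal Y$ as before, so that again $\log|\mathcal Y|\le(I/\eps)^{O(d)}$. Using classical shadows on $O(\eps^{-4}\log(2|\mathcal Y|))$ further copies, estimate all the numbers
\[
\norm{\rho_Y-\rho_U}_F^2=1+\norm Y_2^4-2\Tr[\rho_Y\rho_U],\qquad Y\in\mathcal Y,
\]
within $\eps^2$. The $Y$ with the smallest estimate satisfies $\norm{\rho_Y-\rho_U}_F=O(\eps)$.
\end{proof}

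\begin{coro}[Bounds in terms of the total influences]\label{cor:main}
Let $J\ge1$. A unitary $U$ with $\Inf^1(U)\le I$ and $\Inf^2(U)\le J$ can be learned to error $\eps$ within the bounds of Theorem~\ref{thm:main}, with $d=O(J/\eps^2)$. In particular, $(I/\eps)^{O(J/\eps^2)}\log n$ QSQs suffice. If $U$ has degree $d_0\ge1$, one may instead take $d=d_0$.
\end{coro}
\begin{proof}
Apply the theorem with $c\eps$ in place of $\eps$. By \eqref{eq:tails}, $U\in\mathcal C_n(I,\lceil J/(c\eps)^2\rceil,c\eps)$. If $U$ has degree $d_0$, then also $U\in\mathcal C_n(I,d_0,c\eps)$.
\end{proof}

\begin{remark}[Unitary hypotheses and evolved observables]
The unitary factor in a polar decomposition of $B$ is a nearest unitary to $B$, so it also has error $O(\eps)$. Computing it takes additional time $2^{O(k)}$.

The second part of~\cite[Theorem 4.3]{Ang} learns a Heisenberg-evolved Pauli observable $A$, including its sign, from QSQs to the unitary $\frac{\sqrt3}2\one+\frac i2A$. This unitary has no larger influences than $A$, so Corollary~\ref{cor:main} applies to it. Since $A$ is traceless, the identity coefficient fixes the global phase, and we recover $A$ within $O(\eps)$ in the $2$-norm.
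\end{remark}

\section{Lower bounds}

\subsection{Optimality of the exponent}

Our hard instances rotate a single qubit by an angle given by a random polynomial in the other qubits. Functions of modulus one were used by Schechtman~\cite{Sch} to separate Fourier entropy from influence.

\begin{thm}[Hardness of learning low-influence quantum Boolean functions]\label{thm:lower}
Let $J\ge2$, $\eps\le1/30$ and $0<\tau\le1$. Put
\[
r=\lfloor I^2/J\rfloor-1,\qquad\ell=\Big\lfloor\frac{J-1}{196\eps^2}\Big\rfloor,\qquad L=\binom r\ell,
\]
and assume that $\ell\le r<n$ and that $L$ exceeds an absolute constant. Suppose a learner achieves error $\eps$ with probability $2/3$ on all quantum Boolean functions with $\Inf^1\le I$ and $\Inf^2\le J$.
\begin{enumerate}
\item If it uses QSQs of tolerance at least $\tau$, it needs $\Omega(L/\log(3/\tau))$ of them.
\item If it uses copies of the Choi state, it needs $\Omega(L/r)$ of them.
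\end{enumerate}
\end{thm}
\begin{proof}
Let $\sigma=7\eps$. For a standard Gaussian vector $g\in\mathbb R^L$, define
\[
p(x)=\frac\sigma{\sqrt L}\sum_{u\subseteq[r],\,|u|=\ell}g_ux^u,\qquad
A_p=\sum_{x\in\{\pm1\}^r}\ketbra xx\otimes\big(\cos p(x)\,Z+\sin p(x)\,X\big).
\]
This is a quantum Boolean function on $r+1$ qubits. Except with probability $e^{-cL}$, we have $\norm p_2\le2\sigma$. The map $s\mapsto\cos s\,Z+\sin s\,X$ is $1$-Lipschitz, so in that case
\[
\Inf^2(A_p)\le1+\ell\norm p_2^2\le J,\qquad\Inf^1(A_p)\le\sqrt{(r+1)J}\le I.
\]
For an independent copy $p'$, put $f=\norm{A_p-A_{p'}}_2$. Then $\E f^2=2(1-e^{-\sigma^2})\ge\sigma^2$, and $f$ is a $\sigma\sqrt{2/L}$-Lipschitz function of the Gaussian variables. Gaussian concentration gives $f\ge\sigma/2$ except with probability $e^{-cL}$.

A union bound now yields a family of $e^{\Omega(L)}$ admissible functions whose pairwise distances $f$ lie in $[\sigma/2,4\sigma]$. Since $4\sigma\le1$, any two of them satisfy $D^2=f^2-f^4/4>(2\eps)^2$. A successful learner therefore identifies a uniformly random member of the family.

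An oracle that rounds its answers towards zero to multiples of $\tau$ has at most $3/\tau$ possible answers. Once the learner's coins are fixed, $q$ queries lead to at most $(3/\tau)^q$ outputs. This proves part 1. For part 2, $q$ copies of these Choi states lie in a space of dimension $4^{q(r+1)}$. The probability of identification is at most this dimension divided by the size of the family.
\end{proof}

Suppose that $I\ge(J/\eps)^2$. Then $r/\ell\ge I\ge(I/\eps)^{2/3}$, $\ell\ge4$ and $L\ge I^\ell$. Both $r$ and the logarithm of the inverse tolerance in Corollary~\ref{cor:main} are $O(I^2)$. So at that tolerance both lower bounds are $\Omega(I^{\ell-2})$, and $I^{\ell-2}=(I/\eps)^{\Omega(J/\eps^2)}$. This matches the exponent in Corollary~\ref{cor:main}.

If only $I$ is prescribed, take $J=\eps I$ with $I$ large. Then $r\ge2\ell$ and $L\ge2^\ell=2^{\Omega(I/\eps)}$. At fixed small error, the dependence on $I$ thus lies between $2^{\Omega(I)}$ and $2^{O(I\log I)}$.

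\subsection{Separation from the Goldreich--Levin method}

The next example uses the alternating product of Hadamard and diagonal matrices from Forrelation~\cite{AA}. The same product underlies the flat quantum Boolean function in~\cite[Section 4.1]{SVZ}. There it supplies the coefficients of anticommuting Pauli strings. Here it acts directly on an index register, which keeps the $L^1$-influence linear.

\begin{prop}[Low influence without a sparse approximation]\label{prop:flat}
For every $\ell\ge1$ there is a quantum Boolean function $A$ with $\Inf^1(A)\le2\ell+1$ such that every hypothesis $B$ with $D(A,B)\le1/2$ has at least $\frac34\,2^{\ell(\ell+1)}$ Pauli terms.
\end{prop}
\begin{proof}
Take an index register of $\ell$ qubits, with Hadamard transform $\mathsf H$. Add one control qubit, and one data qubit for each pair $(j,a)\in[\ell]\times\{0,1\}^\ell$. Define
\[
T_j=\sum_a\ketbra aa\otimes Z_{j,a},\qquad W=T_1\mathsf HT_2\cdots\mathsf HT_\ell,\qquad
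A=\ketbra01\otimes W+\ketbra10\otimes W^\dagger .
\]
The derivative of $W$ at the data qubit $(j,a)$ is obtained by replacing $T_j$ with $\ketbra aa\otimes Z_{j,a}$. Its $1$-norm is $2^{-\ell}$, and the same holds for the derivative of $A$. The data qubits therefore contribute $\ell$ to $\Inf^1(A)$. Each of the other $\ell+1$ qubits contributes at most $1$.

Expanding the product gives
\[
W=2^{-\ell(\ell-1)/2}\sum_{a_1,\dots,a_\ell}\pm\ketbra{a_1}{a_\ell}\otimes Z_{1,a_1}\cdots Z_{\ell,a_\ell}.
\]
Different tuples give different strings on the data qubits, and the Pauli coefficients of $\ketbra{a_1}{a_\ell}$ have modulus at most $2^{-\ell}$. So every Pauli coefficient of $W$, and hence of $A$, has modulus at most $2^{-\ell(\ell+1)/2}$. If $B$ has $s$ terms, Cauchy--Schwarz gives $\frac34\le|\langle A,B\rangle|^2\le s\,2^{-\ell(\ell+1)}$.
\end{proof}

For this $A$, part 2 of Theorem~\ref{thm:main} reconstructs a hypothesis with $2^{\Omega(\ell^2)}$ Pauli terms from only $2^{O(\ell\log\ell)}$ queries.

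\end{document}
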